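# Arrowhead Completeness for Directed Acyclic Graphs with a Bounded Number of Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional independence relations among a set of observed variables rarely single out one causal structure. Ali, Richardson, Spirtes and Zhang gave orientation rules that find every arrowhead shared by the competing structures, provided that these may contain any number of latent variables. We ask whether more can be inferred when that number is limited, and show that the rules remain arrowhead complete under every feasible bound. If the relations arise from a DAG with $k$ latent variables, then each arrowhead that the rules omit is refuted by an equivalent DAG with at most $k$ latent variables. That DAG needs no selection variable if the original has none, and otherwise at most one more, which is best possible. Tails behave differently. With $n$ observed variables, Zhang's tail rules are complete once $n(k+1)$ latent variables are allowed, and this is optimal up to a constant factor for $k\le n$. Deciding whether a tail is forced by the bound $k$ is coNP-complete.

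## 1 INTRODUCTION

A directed acyclic graph (DAG) describes both a causal process and the conditional independence relations that the process produces. Since many DAGs produce the same relations, a causal claim is warranted by those relations only if all the DAGs under consideration agree on it. What is warranted may therefore depend on which DAGs we are prepared to consider.

The two extreme choices are well understood. If latent variables are forbidden, the rules of Meek (1995) give the common orientations, which form the essential graph of Andersson et al. (1997). If latent and selection variables are unrestricted, each DAG is summarized by a maximal ancestral graph (Richardson and Spirtes, 2002). Ali et al. (2005) gave rules that find exactly the arrowheads common to a Markov equivalence class of these graphs (their Theorems 4.1 and 4.2). They also showed that the two extremes give the same arrowheads when the class contains a DAG (their Theorem 4.3). Zhang (2007, 2008) added rules that find the common tails.

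Later work has narrowed the class by knowledge of particular edge ends. Complete rules exist for tiered and for local knowledge (Andrews et al., 2020; Wang et al., 2023) and in some further cases (Venkateswaran and Perković, 2024), while the general problem is NP-hard (Wang and Zhou, 2026).

Here we narrow it by a bound on the *number* of latent variables, such as might come from subject knowledge or from a preference for the simplest explanation. The existing completeness proofs do not cover this restriction. Their witnesses are ancestral graphs, and the usual conversion to a DAG spends one latent variable on each bi-directed edge. That can be quadratically many even when the true process has just one. Minimizing the number of latent variables has been studied for marginal independence, where it is tied to edge clique covers and is NP-hard (Textor et al., 2015; Markham and Grosse-Wentrup, 2020).

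We prove that no feasible bound yields an additional arrowhead. Thus the rules of Ali et al. find the arrowheads common to the explanations with fewest latent variables, although that fewest number is hard to compute. Their Theorems 4.2 and 4.3 are the two extreme cases of this statement. We also determine, up to a constant factor, the bound from which Zhang's tail rules are guaranteed to be complete.

Section 2 collects the definitions and published results that we use. Section 3 expresses the number of latent variables in terms of labels on the observed vertices. Section 4 proves arrowhead completeness (Theorem 4.2), and Section 5 treats tails.

## 2 BACKGROUND

### 2.1 VERTEX RELATIONS

Two vertices are joined by at most one edge, which is directed ($\to$), bi-directed ($\leftrightarrow$) or undirected. Each edge end is a *tail* or an *arrowhead*. We write $\mathrm{pa}(x)$, $\mathrm{sp}(x)$ and $\mathrm{an}(x)$ for the parents, spouses and ancestors of $x$, with a subscript for the graph when needed. A vertex is its own ancestor, and $\mathrm{an}(x,y)=\mathrm{an}(x)\cup\mathrm{an}(y)$. A set $A$ is *closed* if $\mathrm{an}(A)=A$.

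An interior vertex of a path is a *collider* if both path edges have an arrowhead at it. A path $\langle x,y,z\rangle$ is *unshielded* if $x$ and $z$ are not adjacent. The *moral graph* of a DAG joins two vertices whenever they lie in a common family $\{w\}\cup\mathrm{pa}(w)$.

### 2.2 MAXIMAL ANCESTRAL GRAPHS

**Definition 2.1** *A graph is* ancestral *if an arrowhead at $x$ on an edge $(x,y)$ implies $x\notin\mathrm{an}(y)$, and no endpoint of an undirected edge has a parent or spouse. A path is* inducing *if every interior vertex is a collider and an ancestor of an endpoint. A* maximal ancestral graph *(MAG) is an ancestral graph with no inducing path between non-adjacent vertices.*

In an ancestral graph, a vertex that is adjacent to one of its descendants is a parent of it. We use this without comment. A path is *m-connecting* given $Z$ if its non-colliders lie outside $Z$ and its colliders lie in $\mathrm{an}(Z)$. Vertices joined by no such path are *m-separated* by $Z$.

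Let $\mathcal D$ be a DAG whose vertices are divided into observed, latent and selection variables $O$, $L$ and $S$. Throughout, $n=|O|$. Latent and selection variables may have arbitrary parents and children. For $X\subseteq O$, let $\mathcal D^X$ be the moral graph of the subgraph induced by $\mathrm{an}(X\cup S)$. A *latent path* is a path whose interior vertices all lie in $L$.

**Definition 2.2** *The graph $\mathcal M(\mathcal D)$ has vertex set $O$. Vertices $x,y$ are adjacent if a latent path joins them in $\mathcal D^{\{x,y\}}$. The end of this edge at $x$ is a tail if $x\in\mathrm{an}_{\mathcal D}(\{y\}\cup S)$, and an arrowhead otherwise.*

Richardson and Spirtes (2002) proved the following.

**Theorem 2.1** *The graph $\mathcal M(\mathcal D)$ is a MAG. Its m-separations given $Z$ are the m-separations among observed variables in $\mathcal D$ given $Z\cup S$. In any MAG, non-adjacent vertices $x,y$ are m-separated by a set containing $\mathrm{an}(x,y)\setminus\{x,y\}$.*

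### 2.3 MARKOV EQUIVALENCE

Two MAGs are *Markov equivalent* if they have the same m-separations, and $[\mathcal G]$ denotes the class of $\mathcal G$. A DAG $\mathcal D$ *explains* $[\mathcal G]$ if $\mathcal M(\mathcal D)\in[\mathcal G]$.

**Corollary 2.1** *Let $\mathcal N$ be a MAG, and let $\mathcal F$ be either a member of $[\mathcal N]$ or a DAG that explains $[\mathcal N]$. Suppose $x,y\in O$ are joined in $\mathcal F$ by a path whose non-colliders are latent and whose colliders lie in $\mathrm{an}_{\mathcal N}(x,y)$. Then $x,y$ are adjacent in $\mathcal N$.*

**Proof**: Otherwise the path would be m-connecting given the separating set of Theorem 2.1, together with any selection variables. □

A path $\langle w,q_1,\dots,q_r,b,y\rangle$ with $r\ge1$ is *discriminating* for $b$ if $w$ is not adjacent to $y$ and each $q_i$ is a collider and a parent of $y$. The next result is due to Spirtes and Richardson (1996).

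**Theorem 2.2** *Two MAGs are Markov equivalent if and only if they have the same adjacencies, the same unshielded colliders, and the same collider status of $b$ on each path that is discriminating for $b$ in both.*

An edge end is *invariant* if it is the same in all members of $[\mathcal G]$. The *partial ancestral graph* (PAG) shows the invariant ends and puts a circle $\circ$ at the others. The *joined graph* $\sup[\mathcal G]$ has an arrowhead at each invariant arrowhead and a tail elsewhere. It is the output of the orientation rules of Ali et al. (2005). We need the following from Zhang (2007, Lemmas 2–4; full proofs in Zhang, 2008). The symbol $*$ stands for any edge end.

**Theorem 2.3** *The following hold in a PAG.*

*(i) If $a\,{*\!\!\to}\,b$ and the edge $(b,c)$ has a circle at $b$, then $a\,{*\!\!\to}\,c$.*

*(ii) The edges with two circles form a chordal graph. Orient it as any DAG without unshielded colliders, and make every edge with exactly one circle directed, keeping its other end. The result is a member of the class.*

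Part (i) of the next lemma is from Meek (1995), and part (ii) is from Chickering (1995).

**Lemma 2.1** *Call an acyclic orientation without unshielded colliders* perfect*.*

*(i) If an undirected graph has a perfect orientation, it has one in which a given edge takes a given direction.*

*(ii) Any two perfect orientations are joined by a sequence of perfect orientations, each step reversing an edge $u\to v$ with $\mathrm{pa}(v)=\mathrm{pa}(u)\cup\{u\}$.*

The last result, from Zhang and Spirtes (2005, Lemma 1), is needed only for the examples in Section 5.

**Lemma 2.2** *In a MAG without undirected edges, changing $a\to c$ to $a\leftrightarrow c$ gives a Markov equivalent MAG if:*

*(i) there is no other directed path from $a$ to $c$;*

*(ii) $\mathrm{pa}(a)\subseteq\mathrm{pa}(c)$ and $\mathrm{sp}(a)\subseteq\mathrm{pa}(c)\cup\mathrm{sp}(c)$; and*

*(iii) no discriminating path for $a$ ends with $a,c$.*

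## 3 STANDARD GRAPHS AND LABELLINGS

### 3.1 ORIENTING THE JOINED GRAPH

Let $\mathcal H=\sup[\mathcal G]$, and let $Q$ be the set of vertices at which $\mathcal H$ has no arrowhead. An edge is *inside* $Q$ if both endpoints lie in $Q$.

**Definition 3.1** *A* standard graph *is obtained from $\mathcal H$ by directing all undirected edges that are not inside $Q$, and any number of those that are. The edges that were undirected in $\mathcal H$ must then form an ancestral graph without unshielded colliders.*

Write $\mathcal N\preceq\mathcal M$ if the two graphs are Markov equivalent MAGs and $\mathcal N$ arises from $\mathcal M$ by making some bi-directed edges directed.

Standard graphs are essentially the witnesses of Ali et al. (2005) and Zhang (2008), and the loyal equivalent graphs of Zhang and Spirtes (2005). The next lemma puts their known properties in the form that we need.

**Lemma 3.1**

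*(i) The endpoints of an undirected edge of $\mathcal H$ have the same parents and the same spouses in $\mathcal H$.*

*(ii) Every standard graph belongs to $[\mathcal G]$.*

*(iii) For each $\mathcal M\in[\mathcal G]$ there is a standard graph $\mathcal N\preceq\mathcal M$.*

**Proof**: (i) This is trivial inside $Q$, so let the edge be $(a,b)$ with $b\notin Q$. It is undirected in no member, so an invariant tail at one end would give an invariant arrowhead at the other. Hence it has two circles in the PAG. By Theorem 2.3(i), $w\,{*\!\!\to}\,a$ if and only if $w\,{*\!\!\to}\,b$.

Suppose $w\leftrightarrow b$. A circle at $w$ on $(w,a)$ would give $b\,{*\!\!\to}\,a$ by Theorem 2.3(i). An invariant tail there would give $w\to a\to b\leftrightarrow w$ in some member. So $w\leftrightarrow a$, and the converse is symmetric.

It follows that every edge with just one endpoint in $Q$ is directed out of $Q$ in $\mathcal H$. It also follows that the components of the undirected part of $\mathcal H$ are induced subgraphs, so "unshielded" in Definition 3.1 is unambiguous.

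(ii) Let $\mathcal N$ be standard. Theorem 2.3(ii) gives a member $\mathcal N_0$ that differs from $\mathcal N$ only inside $Q$. In both graphs, no vertex of $Q$ has a spouse or a parent outside $Q$, and all undirected edges are inside $Q$. Hence $\mathcal N$ is ancestral.

In an ancestral graph, an inducing path between non-adjacent vertices has at least two interior vertices. These have spouses, so they and their descendants lie outside $Q$. Such a path in $\mathcal N$ would therefore be inducing in $\mathcal N_0$, and so $\mathcal N$ is maximal.

Neither graph has an unshielded collider in $Q$. If a path is discriminating for $b$ and $b$ is a collider on it, then $b$ has a spouse, so $b\notin Q$. The two graphs have the same edge ends at vertices outside $Q$, and Theorem 2.2 applies.

(iii) Order $O$ so that parents in $\mathcal M$ precede their children. Take each undirected edge of $\mathcal H$ and direct it forwards, unless it is undirected in $\mathcal M$, in which case it is inside $Q$. The result differs from $\mathcal M$ only in that some bi-directed edges are now directed. The new arrowheads are present in $\mathcal M$ and are not invariant. So they meet no undirected edge and form no unshielded collider, and the graph is standard. □

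An edge $u\to v$ is *covered* if $\mathrm{pa}(v)=\mathrm{pa}(u)\cup\{u\}$ and $\mathrm{sp}(v)=\mathrm{sp}(u)$. Lemmas 2.1(ii) and 3.1(i) give the following.

**Corollary 3.1** *Let $K$ be a component of the undirected part of $\mathcal H$ that is fully directed in a standard graph. Its orientation can be changed to any other perfect orientation by reversing covered edges of $K$, with every intermediate graph standard.*

### 3.2 COUNTING LATENT VARIABLES

Let $\ell(\mathcal M)$ be the least number of latent variables in a DAG whose MAG is $\mathcal M$. Let $\ell[\mathcal G]$ be the minimum of $\ell(\mathcal M)$ over $\mathcal M\in[\mathcal G]$.

A *labelling* $\Lambda$ of an ancestral graph gives each vertex $x$ a set $\Lambda_x$ of labels, which $x$ *holds*. Its *size* is the number of labels used. A *chain* is a sequence of vertices in which consecutive vertices share a label. Two vertices are *linked in* $A$ if they are equal or are joined by a chain within $A$. We write

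- $x\approx y$ if $x$ and $y$ are linked in $\mathrm{an}(x,y)$;
- $x\sqsubseteq y$ if $x\approx y$ and $x\in\mathrm{an}(y)$.

The relation $\sqsubseteq$ is a partial order.

**Definition 3.2** *A labelling is* valid *if:*

*(V0) endpoints of undirected edges hold no labels;*

*(V1) $x\leftrightarrow y$ implies $x\approx y$;*

*(V2) distinct vertices with $x\approx y$ are adjacent;*

*(V3) $x\sqsubseteq y$ implies $\mathrm{pa}(x)\subseteq\mathrm{pa}(y)$.*

Taking labels away can violate only (V1). If $z\leftrightarrow x\sqsubseteq y$, then $z\approx y$. Hence in a valid labelling

$$x\sqsubseteq y\ \Longrightarrow\ \text{every parent or spouse of }x\text{ is adjacent to }y.\tag{1}$$

For a labelled ancestral graph, define a DAG $\mathcal D(\mathcal G,\Lambda)$ as follows. Keep the directed edges of $\mathcal G$. For each label, add a latent parent of all its holders. For each undirected edge, add a selection variable that is a child of both endpoints.

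**Lemma 3.2**

*(i) If $\mathcal D$ has $k$ latent variables, then $\mathcal M(\mathcal D)$ has a valid labelling of size at most $k$.*

*(ii) If $\Lambda$ is a valid labelling of an ancestral graph $\mathcal G$, then $\mathcal M(\mathcal D(\mathcal G,\Lambda))=\mathcal G$.*

*Hence $\ell(\mathcal M)$ is the least size of a valid labelling of $\mathcal M$.*

**Proof**: (i) Put $\mathcal M=\mathcal M(\mathcal D)$. Vertices of $\mathrm{an}_{\mathcal D}(S)$ receive no labels, which gives (V0). For any other observed $x$, let $\Lambda_x$ be the set of latent variables joined to $x$ by a latent path in $\mathcal D^{\{x\}}$. The vertex $x$ has no child in that graph, so its neighbours are its parents, which are pairwise adjacent. Thus $\Lambda_x$ is empty or is a connected component of the latent part of $\mathcal D^{\{x\}}$.

If $z\in\mathrm{an}_{\mathcal M}(x,y)$, then $\mathcal D^{\{z\}}$ is a subgraph of $\mathcal D^{\{x,y\}}$. So if $x\approx y$ and $x\ne y$, the non-empty sets $\Lambda_x$ and $\Lambda_y$ lie in one component of the latent part of $\mathcal D^{\{x,y\}}$. This proves (V2).

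For (V3), let $p\to x\sqsubseteq y$ with $x\neq y$. There is a latent path from $p$ to $x$ in $\mathcal D^{\{p,x\}}=\mathcal D^{\{x\}}$. Its last vertex before $x$ is a parent of $x$ in $\mathcal D$, and so lies in $\Lambda_x$ or is adjacent to it. Hence a latent path joins $p$ to $y$ in $\mathcal D^{\{y\}}$, and $p\to y$.

For (V1), let $x\leftrightarrow y$. Neither vertex has a child in $\mathcal D^{\{x,y\}}$. So a latent path between them has the form $\langle x,l_1,\dots,l_m,y\rangle$ with $m\ge1$, $l_1\in\Lambda_x$ and $l_m\in\Lambda_y$. We show by induction that each $l_i$ has a holder linked to $x$ in $\mathrm{an}_{\mathcal M}(x,y)$. Let $l_i,l_{i+1}$ lie in the family of $w$.

- If $w\in\mathrm{an}_{\mathcal D}(S)$, they are adjacent in $\mathcal D^{\emptyset}$, so every holder of $l_i$ holds $l_{i+1}$.
- Otherwise take a directed path from $w$ to $x$ or $y$, and let $z$ be its first observed vertex. The path avoids $\mathrm{an}_{\mathcal D}(S)$, so its observed vertices form a directed path in $\mathcal M$. Thus $z\in\mathrm{an}_{\mathcal M}(x,y)$, and $z$ holds both $l_i$ and $l_{i+1}$.

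(ii) Fix $x\ne y$ and put $A=\mathrm{an}_{\mathcal G}(x,y)$. In $\mathcal D(\mathcal G,\Lambda)^{\{x,y\}}$:

- $x,y$ are adjacent exactly when $\mathcal G$ joins them by a directed or undirected edge;
- two labels are adjacent exactly when they have a common holder in $A$;
- $x$ is adjacent to a label exactly when it is held by $x$ or by a child of $x$ in $A$, and likewise for $y$.

By (V1), every edge of $\mathcal G$ gives a latent path. Conversely, a latent path with non-empty interior gives vertices $x',y'$ linked in $A$, where $x'$ is $x$ or a child of $x$, and $y'$ is $y$ or a child of $y$. If $x'=x$ and $y'=y$, then (V2) makes $x,y$ adjacent in $\mathcal G$. Otherwise, say $x\to x'$. Then $x'\in\mathrm{an}(y)$, so $A=\mathrm{an}(y)$ and $y'=y$. Now $x'\sqsubseteq y$, and (V3) gives $x\to y$.

The adjacencies therefore agree. In both graphs, an edge $(x,y)$ has a tail at $x$ exactly when $x\in\mathrm{an}_{\mathcal G}(y)$ or $x$ lies on an undirected edge of $\mathcal G$. □

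**Definition 3.3** *A valid labelling is* normal *if $x\sqsubseteq y$ implies $\Lambda_x\subseteq\Lambda_y$, and vertices without spouses hold no labels.*

**Lemma 3.3** *Every valid labelling can be made normal without using new labels.*

**Proof**: First replace each $\Lambda_y$ by $\bigcup_{x\sqsubseteq y}\Lambda_x$; call this *saturation*. It does not change which vertices are linked in any closed set, and empty label sets stay empty. So it preserves validity and achieves the first requirement.

Next let $w$ have no spouse, and erase its labels. To check (V1), let $x\leftrightarrow y$ with $w\in A=\mathrm{an}(x,y)$, and put $R=\{r:r\sqsubseteq w\}$. Neither $x$ nor $y$ equals $w$ or is a proper ancestor of a vertex of $A$, so $x,y\notin R$.

Consider the labels before erasure. A vertex $z\notin R$ that shares a label with a member of $R$ shares one with $w$. By (V0) and (V2), $z$ is a child of $w$, so it holds all of $\Lambda_w$. Any two such vertices share a label. Deleting the members of $R$ from a chain between $x$ and $y$ therefore leaves a chain, and this chain avoids $w$.

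Saturate again, and repeat for each vertex without a spouse. □

## 4 ARROWHEAD COMPLETENESS

Zhang and Spirtes (2005) move through a class by first removing the bi-directed edges that are not invariant, and then reversing covered edges. We follow the same route, and show that neither move costs a label.

**Lemma 4.1** *If $\mathcal N\preceq\mathcal M$, then every valid labelling $\Lambda$ of $\mathcal M$ is valid for $\mathcal N$.*

**Proof**: The undirected edges are unchanged and ancestor sets only grow, so (V0) and (V1) hold.

Suppose that $x$, or a child of $x$ in $\mathcal M$, is linked to $y\neq x$ in $\mathrm{an}_{\mathcal N}(x,y)$. A shortest such connection in $\mathcal D(\mathcal M,\Lambda)$ is a path of the kind in Corollary 2.1, so $x,y$ are adjacent. This proves (V2).

For (V3), let $p\to x\sqsubseteq y$ in $\mathcal N$. In $\mathcal M$ either $p\to x$, or $p\leftrightarrow x$ and then $p$ is linked to $x$ in $\mathrm{an}_{\mathcal M}(p,x)\subseteq\mathrm{an}_{\mathcal N}(y)$. In both cases the previous paragraph makes $p$ adjacent to $y$, so $p\to y$ in $\mathcal N$. □

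Reversal is harder, because the latent variables may have to move. Let $w\leftarrow u\to v$, and let all three vertices be spouses of two non-adjacent vertices $t_1,t_2$. A valid labelling is

$$\Lambda_u=\Lambda_w=\{1,2\},\quad \Lambda_v=\{3,4\},\quad \Lambda_{t_1}=\{1,3\},\quad \Lambda_{t_2}=\{2,4\}.$$

The edge $u\to v$ is covered, but reversing it violates (V3), since $u\sqsubseteq w$ and $v$ is not adjacent to $w$. The remedy is to let $v$ and $w$ trade their labels first. The following lemma, the central step of the paper, shows that such a remedy always exists.

**Lemma 4.2** *(Exchange) Let $u\to v$ be covered in a MAG with a normal labelling $\Lambda$. Then there is a valid labelling $\Lambda'$, using no new labels, with $\Lambda'_u=\Lambda'_v$.*

**Proof**: Put $T=\mathrm{sp}(u)=\mathrm{sp}(v)$, $I=\Lambda_u$ and $J=\Lambda_v$. If $T$ is empty, then $I=J=\emptyset$ and we are done. Otherwise $I$ and $J$ are non-empty by (V1). Call the labels in $I\cup J$ *special*. With $\sqsubseteq$ referring to $\Lambda$, let

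$$R=\{r\ne v:\ r\sqsubseteq u\text{ or }r\sqsubseteq v\},\qquad W=\{w\ne u:\ u\sqsubseteq w\text{ or }v\sqsubseteq w\}.$$

Then $u\in R\subseteq\mathrm{pa}(v)\subseteq\mathrm{an}(u)$, and $v\in W$. The members of $W$ are proper descendants of $u$, so none is a parent or spouse of $u$ or $v$. Validity and normality give three facts.

(a) Each $r\in R$ has $\Lambda_r\subseteq I$ or $\Lambda_r\subseteq J$, and $\mathrm{pa}(r)\subseteq\mathrm{pa}(v)$.

(b) A holder of a special label is equal or adjacent to whichever of $u,v$ holds that label. It therefore lies in $R\cup T\cup W$.

(c) Each $w\in W$ holds a special label, and $\mathrm{pa}(v)\subseteq\mathrm{pa}(w)$. If $w$ holds a label of $I$, then $u\sqsubseteq w$ and $w$ holds all of $I$. The same is true of $J$ and $v$.

We define $\Lambda'$ in two cases.

- *Nested case:* $I\cap J\ne\emptyset$. Then $u\sqsubseteq v$, so $I\subseteq J$. Take the labels $J\setminus I$ away from $v$.
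- *Disjoint case:* $I\cap J=\emptyset$. Every member of $W$ that holds exactly one of the sets $I,J$ trades it for the other.

In both cases $\Lambda'_u=\Lambda'_v=I$, and only special labels on $W$ change. Under either labelling, each member of $W$ holds all of $I$ or all of $J$.

I. *If $A$ is closed, then two vertices of $A\setminus R$ are linked in $A$ under $\Lambda$ if and only if they are linked in $A$ under $\Lambda'$.*

We may assume that $A$ meets $W$, so that $u\in A$. Let $C$ be the set of holders of special labels in $A\setminus R$. It is the same for both labellings, and $C\subseteq T\cup W$.

Take a chain under one labelling between vertices outside $R$, and choose a shared label at each step. Steps that use a non-special label avoid $R$ and are available under both labellings. The other steps form maximal runs with ends in $C$. It suffices to link the ends of each run under the other labelling.

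Suppose first that $A$ meets $T$. We link all of $C$ to $u$ under both labellings. By (V1), each $t\in T\cap A$ is linked to $u$ in $\mathrm{an}(t,u)$. That set misses $W$, so the link exists under both labellings. A holder of $I$ is linked to $u$ directly.

For the holders of all of $J$, it is enough to find a vertex of $T\cap A$ that holds a label of $J$. Fix $t\in T\cap A$ and a $\Lambda$-chain from $v$ to $t$ in $\mathrm{an}(v,t)$. Let $t'$ be its first vertex outside $\mathrm{an}(v)$. The preceding vertex is $\sqsubseteq v$, so $t'$ holds a label of $J$. Also $t'\in\mathrm{an}(t)\subseteq A$, and $\mathrm{an}(t)$ misses $W$. Since $t'\notin R$, (b) gives $t'\in T$.

Suppose instead that $A$ misses $T$, so that $C\subseteq W$. In the nested case all members of $C$ hold $I$ under both labellings. In the disjoint case, if some member of $C$ holds both $I$ and $J$, it links all of $C$ under both labellings. If none does, then by (a) no vertex of $A$ holds labels from both sets. A run then uses labels from only one of $I,J$, so its two ends hold the same one of these sets. They also do so under the other labelling.

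II. *The labelling $\Lambda'$ is valid.*

Condition (V0) is clear. Let $x\neq y$ and $A=\mathrm{an}(x,y)$. If $A$ misses $W$, or if $x,y\notin R$, then the truth of $x\approx y$ is unchanged, and (V1)–(V3) hold for this pair.

So let $x\in R$ and let $A$ meet $W$. Since $\mathrm{an}(x)$ misses $W$, the vertex $y$ descends from a member of $W$. Hence $y\notin R$, the vertex $x$ is a proper ancestor of $y$, and $A=\mathrm{an}(y)$. In particular (V1) asks nothing of this pair.

Suppose a $\Lambda'$-chain joins $x$ to $y$ in $A$, and let $z$ be its first vertex outside $R$. Then $z\in C$, and by I it is linked to $y$ in $A$ under $\Lambda$. Since $z\in T\cup W$, it is also linked to $u$ or to $v$ in $A$ under $\Lambda$. Therefore $y\in W$. By (a) and (c),

$$\{x\}\cup\mathrm{pa}(x)\subseteq\mathrm{pa}(v)\subseteq\mathrm{pa}(y),$$

which gives (V2) and (V3). □

**Lemma 4.3** *Let the MAG $\mathcal N'$ arise from the MAG $\mathcal N$ by reversing a covered edge $u\to v$. A valid labelling of $\mathcal N$ with $\Lambda_u=\Lambda_v$ is valid for $\mathcal N'$.*

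**Proof**: The vertices $u,v$ have the same parents outside $\{u,v\}$. So $\mathrm{an}_{\mathcal N}(X)$ and $\mathrm{an}_{\mathcal N'}(X)$ agree outside $\{u,v\}$, and one meets $\{u,v\}$ exactly when the other does. Since $u,v$ are interchangeable in chains, $\approx$ is the same in both graphs. This gives (V0)–(V2).

Let $x\sqsubseteq y$ in $\mathcal N'$ with $x\neq y$. We need every parent of $x$ in $\mathcal N'$ to be adjacent to $y$. If $x\notin\{u,v\}$, this follows from (V3) for $\mathcal N$. If $\{x,y\}=\{u,v\}$, it holds because the edge is covered. In the remaining case $u\sqsubseteq y$ and $v\approx y$ in $\mathcal N$, so all of $\mathrm{pa}_{\mathcal N}(u)\cup\{v\}$ is adjacent to $y$. □

**Theorem 4.1** *Every standard graph $\mathcal N$ satisfies $\ell(\mathcal N)=\ell[\mathcal G]$.*

**Proof**: Some member of the class has a valid labelling of size $\ell[\mathcal G]$. By Lemmas 3.1(iii) and 4.1, so does some standard graph. Corollary 3.1 turns this graph, by covered reversals, into one that differs from $\mathcal N$ only inside $Q$. Lemmas 3.3, 4.2 and 4.3 carry the labelling through each reversal without new labels.

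Make the final labelling normal. No vertex of $Q$ then holds a label, so its validity does not depend on the edge ends inside $Q$. It is therefore valid for $\mathcal N$. □

We now prove the main result, which also controls the selection variables.

**Theorem 4.2** *(Arrowhead completeness under a bound) Let $\mathcal D$ explain $[\mathcal G]$ with $k$ latent and $s$ selection variables. Suppose the orientation rules of Ali et al. (2005) place no arrowhead at $b$ on the edge $(a,b)$. Then some DAG $\mathcal D'$ explains $[\mathcal G]$ and satisfies the following:*

*(i) $\mathcal M(\mathcal D')$ has a tail at $b$ on $(a,b)$;*

*(ii) $\mathcal D'$ has at most $k$ latent variables;*

*(iii) $\mathcal D'$ has no selection variables if $s=0$, and at most $s+1$ otherwise.*

**Proof**: Put $\mathcal M=\mathcal M(\mathcal D)$, $B=\mathrm{an}_{\mathcal D}(S)$ and $U=B\cap O$. There is no arrowhead of $\mathcal M$ at a vertex of $U$, so $U\subseteq Q$.

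I. *We pass to a suitable standard graph $\mathcal N'$.*

Take the labelling of Lemma 3.2(i). The members of a component of the latent part of $\mathcal D^\emptyset$ have the same holders, so we merge them into one label. Each label is now such a component, or a single latent variable outside $B$. By Lemma 4.1, the labelling is valid for a standard graph $\mathcal N\preceq\mathcal M$.

Call the case in which $s>0$ and $(a,b)$ is inside $Q$ *exceptional*. In that case, or if $b\to a$ in $\mathcal H$, put $\mathcal N'=\mathcal N$. Otherwise $(a,b)$ lies in a component of the undirected part of $\mathcal H$ that misses $U$ and is fully directed in $\mathcal N$. By Lemma 2.1(i) and Corollary 3.1, covered reversals in this component lead to a standard graph $\mathcal N'$ with $b\to a$.

Carry the labelling along by Lemmas 3.3, 4.2 and 4.3, and make it normal. No edge at a vertex of $U$ has changed.

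II. *The labels remain compatible with the ancestors of $S$.*

For a label $i$, let $\partial i\subseteq U$ consist of the observed vertices adjacent in $\mathcal D^\emptyset$ to a member of $i$. We claim that throughout Step I,

$$\text{no vertex of }U\text{ holds a label, and }\partial i\subseteq\mathrm{pa}(x)\text{ whenever }x\text{ holds }i.\tag{2}$$

Initially a latent path in $\mathcal D^{\{x\}}$ joins each vertex of $\partial i$ to $x$, so (2) holds. Afterwards, a vertex without labels never acquires one. A vertex $y$ acquires a label only from a holder $x$ with $\mathrm{pa}(x)\subseteq\mathrm{pa}(y)$: in saturation this is (V3), and in the exchange it is fact (c). So (2) is preserved.

III. *The graph $\mathcal N'$ is the MAG of a DAG with at most $k$ latent and $s$ selection variables.*

Start from the subgraph of $\mathcal D$ induced by $B$. Add the remaining observed vertices and the directed edges of $\mathcal N'$. For each label $i$, make one latent variable of $i$ a parent of all holders of $i$. Call the result $\mathcal D_1$. All added edges point into $O\setminus U$, so $\mathcal D_1$ is acyclic and $\mathrm{an}_{\mathcal D_1}(S)=B$.

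For $x,y\in U$ we have $\mathcal D_1^{\{x,y\}}=\mathcal D^{\{x,y\}}$, so their adjacency is as in $\mathcal M$. For any other pair, contract each label to a point in $\mathcal D_1^{\{x,y\}}$. The adjacencies among $x$, $y$ and the labels are those listed in the proof of Lemma 3.2(ii), together with extra edges between $i$ and the vertices of $\partial i$.

Suppose a latent path from $x$ to $y$ starts with an extra edge from $x$ to $i$. Then $x\in U$ and $y\notin U$, so the next edge is not an extra one. Hence $i$ has a holder in $\mathrm{an}_{\mathcal N'}(x,y)$. By (2) this holder is a child of $x$, so the first edge was already on the list. The extra edges thus add nothing, and the proof of Lemma 3.2(ii) shows that $\mathcal M(\mathcal D_1)$ and $\mathcal N'$ have the same adjacencies.

In both graphs, $(x,y)$ has a tail at $x$ exactly when $x\in U\cup\mathrm{an}_{\mathcal N'}(y)$. So $\mathcal M(\mathcal D_1)=\mathcal N'$. Outside the exceptional case, take $\mathcal D'=\mathcal D_1$.

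IV. *One further selection variable settles the exceptional case.*

Let $\mathcal D'$ be $\mathcal D_1$ with a new selection variable whose only parent is $b$. The ancestors of $b$ outside $B$ lie in $Q$, since vertices of $Q$ hold no labels. The parents of each such ancestor are observed, and are pairwise adjacent in $\mathcal N'$ because $\mathcal N'$ is standard. Adding these families to the moral graphs therefore creates no new adjacency in the MAG.

The only change from $\mathcal N'$ is that the arrowheads at ancestors of $b$ become tails, and these all lie on edges inside $Q$. Being ancestral, $\mathcal M(\mathcal D')$ is standard, and so belongs to $[\mathcal G]$. It has a tail at $b$ on $(a,b)$. □

Since the rules are sound, we obtain the following.

**Corollary 4.1** *For every $k\ge\ell[\mathcal G]$, the arrowheads common to all explanations of $[\mathcal G]$ with at most $k$ latent variables are exactly those of $\sup[\mathcal G]$. The same holds among explanations with at most $k$ latent variables and no selection variables, whenever one exists.*

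The further selection variable in Theorem 4.2 cannot be avoided.

**Example 4.1** Take the DAG with no latent variable, one selection variable $\sigma$, and edges

$$z\to w\to x\to b,\quad z\to y\to b,\quad b\to p\to q\to\sigma,\quad b\to r\to\sigma,\quad b\to c.$$

Its MAG contains $b\to c$, and all other edges are undirected. This MAG has no colliders, so it is equivalent to an undirected graph and $\sup[\mathcal G]$ has no arrowheads. The skeleton has chordless cycles $zwxy$ and $bpqr$, and its only triangle is $xyb$.

Consider any explanation with no latent variable and at most one selection variable. The observed parents of any vertex are pairwise adjacent in the skeleton, since otherwise the MAG would have an unshielded collider. So each chordless cycle has an edge that is absent from the DAG, and the endpoints of that edge have a common child.

For $bpqr$, whose edges lie in no triangle, this child is the selection variable, which then has no further parent. For $zwxy$ the child must therefore be observed, which forces $x\to b\leftarrow y$. Since $b,c$ have no common child and $c$ is not adjacent to $x$, we get $b\to c$, and $c$ has no children. Every such explanation thus has an arrowhead at $c$.

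## 5 TAIL COMPLETENESS

A bound on the latent variables can force a tail where the PAG has a circle. The next theorem shows that this stops once the bound reaches $n(\ell[\mathcal G]+1)$. From that point every member of the class is available, so the rules of Zhang (2008) are complete.

**Theorem 5.1** *Every $\mathcal M\in[\mathcal G]$ satisfies $\ell(\mathcal M)\le n(\ell[\mathcal G]+1)$.*

**Proof**: Put $k=\ell[\mathcal G]$ and take a standard graph $\mathcal N\preceq\mathcal M$. By Theorem 4.1 it has a normal labelling $\Lambda$ of size $k$.

I. *The graph $\mathcal N$ has a labelling $\Sigma$ of size at most $kn$ that satisfies (V1) and in which any two holders of a label are spouses.*

This step takes place in $\mathcal N$. Let $K$ be the set of holders of a label of $\Lambda$. Any two members of $K$ are adjacent, so they are spouses unless one is an ancestor of the other. For each $y\in K$ create a label of $\Sigma$. Give it to $y$ and to those members of $K\cap\mathrm{sp}(y)$ that have no proper ancestor in $K\cap\mathrm{sp}(y)$. Its holders are pairwise spouses.

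We claim that spouses $x,y\in K$ are $\Sigma$-linked in $\mathrm{an}(x,y)$, by induction on $|\mathrm{an}(x)|+|\mathrm{an}(y)|$. Some $x'\in\mathrm{an}(x)\cap K\cap\mathrm{sp}(y)$ shares a label with $y$, and some $y'\in\mathrm{an}(y)\cap K\cap\mathrm{sp}(x)$ shares one with $x$. If $x'=x$ we are done. Otherwise note that $x'\notin\mathrm{an}(y)$ and $y'\notin\mathrm{an}(x)$. So $x',y'$ are spouses, and the induction hypothesis links them.

Now let $x\leftrightarrow y$ be any bi-directed edge, and take a shortest $\Lambda$-chain between $x$ and $y$ in $\mathrm{an}(x,y)$. Suppose a vertex $z$ on it is an ancestor of a neighbour $z'$ on it. Then $z$ is an interior vertex and $\Lambda_z\subseteq\Lambda_{z'}$, so $z$ could be skipped. Hence consecutive vertices are spouses, and the claim gives (V1).

II. *Write $z\lhd z^*$ if $z=z^*$, or if $z\to z^*$ in $\mathcal N$ and $z\leftrightarrow z^*$ in $\mathcal M$. If $A$ is closed in $\mathcal M$, then each $z\in\mathrm{an}_{\mathcal N}(A)$ has some $z^*\in A$ with $z\lhd z^*$.*

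We use induction on the length of a directed path in $\mathcal N$ from $z$ to $A$. For $z\in A$ take $z^*=z$. Otherwise $z\to z'$ in $\mathcal N$ with $z'\lhd z^*\in A$. Either $z'=z^*$, or $z'$ is a collider on $\langle z,z',z^*\rangle$ in $\mathcal M$ and Corollary 2.1 applies. In both cases $z$ is adjacent to $z^*$, so $z\to z^*$ in $\mathcal N$. As $z\notin A$, this edge is bi-directed in $\mathcal M$.

III. *We label $\mathcal M$.*

Take a new label $\nu_x$ for each vertex $x$. If $y$ has a spouse in $\mathcal M$, give it the labels $\bigcup_{x\lhd y}(\Sigma_x\cup\{\nu_x\})$. Give no labels to other vertices. The size is at most $kn+n$, and (V0) holds.

Let $x\leftrightarrow y$ in $\mathcal M$. If $x\to y$ in $\mathcal N$, both hold $\nu_x$, and the reverse direction is symmetric. If $x\leftrightarrow y$ in $\mathcal N$, take a $\Sigma$-chain from I. Replace each vertex $z$ on it by $z^*$, using II with $A=\mathrm{an}_{\mathcal M}(x,y)$. Each $z^*$ has a spouse in $\mathcal M$ and so holds $\Sigma_z$. This proves (V1).

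Two vertices $y,y'$ that share a label are connected by bi-directed edges of $\mathcal M$ within $\mathrm{an}_{\mathcal N}(y,y')$. So $x\approx y$ in $\mathcal M$ yields a bi-directed path of $\mathcal M$ within $\mathrm{an}_{\mathcal N}(x,y)$, and Corollary 2.1 gives (V2). If $p\to x\sqsubseteq y$, prefix that path by $p\to x$, or start it at $p$ if $p$ lies on it. Corollary 2.1 then gives (V3). □

One latent variable per bi-directed edge always suffices (Richardson and Spirtes, 2002). So if the class is explained with $k$ latent variables, then $\ell(\mathcal M)\le n(\min(k,n)+1)$. Two families show that this order can be needed to produce even a single arrowhead.

**Lemma 5.1** *For $r\ge2$, let $\mathcal A_r$ be the DAG with edges $a\to c$ and $a\to b_i\to c$ for $1\le i\le r$. Among the members of $[\mathcal A_r]$ with an arrowhead at $a$ on $(a,c)$, the least value of $\ell$ is $r$. It is attained without undirected edges.*

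**Proof**: By Lemma 2.2 we may make each $b_i\to c$ bi-directed, and then $a\to c$. Give label $i$ to $b_i$ and $c$, and give label $1$ to $a$ as well. This labelling is valid.

Conversely, take any member with the stated arrowhead, and a valid labelling of it. Each edge $(b_i,c)$ has an arrowhead at $c$. At most one edge $(a,b_i)$ has an arrowhead at $a$, and the others are $a\to b_i$. For those indices the ancestral property forces $b_i\leftrightarrow c$, and it also forces $a\leftrightarrow c$.

Vertices with spouses hold labels, and no two of the $b_i$ share one. If $a\to b_i$ for all $i$, this gives $r$ labels. Otherwise, say $b_1\,{*\!\!\to}\,a$. By (1), $a$ shares no label with $b_2,\dots,b_r$, and again there are $r$ labels. □

**Lemma 5.2** *For $p,m\ge2$ there is a MAG $\mathcal B$ on $2p+m+2$ vertices, without undirected edges and with $\ell(\mathcal B)\le2m$, whose PAG has a circle with the following property. Every $\mathcal M\in[\mathcal B]$ with an arrowhead at that circle has $\ell(\mathcal M)\ge pm$.*

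**Proof**: The vertices are $x_1,\dots,x_p$, $y_1,\dots,y_p$, $b$, $e$, and a set $T$ of size $m$. The edges are:

- $x_i\to x_j$ and $y_i\to y_j$ for $i<j$, and $x_i\to y_j$ for $i\le j$;
- $t\leftrightarrow x_i$ and $t\leftrightarrow y_i$ for all $t\in T$ and all $i$;
- $y_i\to b$ for $i<p$, and $e\to b\to y_p$.

This graph is ancestral. For each $t\in T$, give one label to $t$ and all the $x_i$, and another to $t$ and all the $y_i$. No member of $T$ is a proper ancestor of any vertex, so $x_i\not\approx y_j$ for all $i,j$. The only strict relations $\sqsubseteq$ are $x_i\sqsubseteq x_j$ and $y_i\sqsubseteq y_j$ for $i<j$. Hence the labelling is valid. By Lemma 3.2(ii), $\mathcal B$ is a MAG with $\ell(\mathcal B)\le 2m$.

I. *The end at $x_1$ of the edge $(x_1,y_p)$ is a circle.*

For $j=1,\dots,p$ in turn, and for $i=j,j-1,\dots,1$, make $x_i\to y_j$ bi-directed. We check Lemma 2.2 at each step.

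Any other directed path from $x_i$ to $y_j$ would use another edge $x_{i'}\to y_{j'}$ with $i'\ge i$ and $j'\le j$, and those edges have already been changed. The parents of $x_i$ are still parents of $y_j$. Its spouses lie in $T$, or are vertices $y_{j'}$ with $j'<j$. So (i) and (ii) hold.

Suppose $\langle w,q_1,\dots,q_r,x_i,y_j\rangle$ is discriminating. By (i), $q_r$ is a spouse of $x_i$, so it lies in $Z=\{x_h,y_h:h<j\}$. All parents and spouses of vertices of $Z$ lie in $Z\cup T\cup\{y_j\}$, and no member of $T$ is a parent of $y_j$. Moving backwards along the path, each of $q_r,\dots,q_1$ lies in $Z$, and $w\in Z\cup T$. Then $w$ is adjacent to $y_j$, a contradiction.

II. *An arrowhead there requires $pm$ labels.*

Let $\mathcal M$ have this arrowhead. It has the same unshielded colliders and non-colliders as $\mathcal B$. Since $m\ge2$, every edge from $T$ has an arrowhead at its other end. So the members of $T$ have no parents, and no $x_i$ or $y_i$ lies on an undirected edge.

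For $i<p$, the non-collider $\langle t,y_i,b\rangle$ forces $y_i\to b$. The collider $\langle e,b,y_1\rangle$ and the non-collider $\langle e,b,y_p\rangle$ force $b\to y_p$. Thus every $y_i$ is an ancestor of $y_p$, whereas $x_1$ is not.

If $x_i\notin\mathrm{an}(y_p)$, then $(x_i,y_i)$ has an arrowhead at $x_i$. For $j>i$, the non-collider $\langle y_i,x_i,x_j\rangle$ then forces $x_i\to x_j$, so $x_j\notin\mathrm{an}(y_p)$. By induction, $y_i\,{*\!\!\to}\,x_i\to x_j$ for all $i<j$. The collider $\langle y_1,t,x_p\rangle$ shows that no $t\in T$ is an ancestor of $x_p$. Hence $t\leftrightarrow x_i$ for all $t$ and $i$.

Take a normal labelling of $\mathcal M$. By (1), no two of the $x_i$ share a label. A chain joins $x_i$ to $t$ within $\mathrm{an}(x_i)\cup\{t\}$, so by normality $x_i$ shares a label with $t$. No two members of $T$ share a label. Each $x_i$ therefore holds at least $m$ labels. □

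**Theorem 5.2** *Let $n\ge12$ and $k\ge0$. There is a DAG with $n$ observed variables, at most $k$ latent variables and no selection variables, whose PAG has a circle with the following property. Every explanation with an arrowhead at that circle has at least $n(\min(k,n)+1)/24$ latent variables.*

**Proof**: Put $\kappa=\min(k,n)$. If $\kappa\le3$, use Lemma 5.1 with $r=n-2\ge n/6$. Otherwise use Lemma 5.2 with

$$m=\lfloor\kappa/2\rfloor\ge(\kappa+1)/3,\qquad p=\lfloor(n-m-2)/2\rfloor\ge n/8,$$

adding an isolated vertex if necessary. □

Unless P = NP, there is no polynomial-time complete procedure for tails under a given bound. As in Textor et al. (2015), the hardness comes from edge clique covers.

**Theorem 5.3** *The following problem is coNP-complete. Given a DAG $\mathcal D$ with $k$ latent variables and an edge $a\to c$ of $\mathcal M(\mathcal D)$, decide whether this edge has a tail at $a$ in every explanation with at most $k$ latent variables. This holds whether or not selection variables are allowed.*

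**Proof**: A negative answer is certified by a member of the class with an arrowhead at $a$ on $(a,c)$, together with a valid labelling of size at most $k$. If selection variables are excluded, the member must have no undirected edges. Validity can be checked in polynomial time, and so can Markov equivalence (Ali et al., 2009).

Let $F$ be an undirected graph with $f$ edges, and let $0\le q\le f$. It is NP-complete to decide whether $q$ cliques suffice to cover the edges of $F$ (Kou et al., 1978). Form $\mathcal G_F$ by making every edge of $F$ bi-directed and giving each vertex $v$ a new parent $v'$. Every edge clique cover of $F$ gives a valid labelling of $\mathcal G_F$, with one label per clique.

Conversely, the unshielded colliders $\langle v',v,u\rangle$ make the edges of $F$ bi-directed in every member of $[\mathcal G_F]$. In a valid labelling of such a member, $v'$ can share a label only with $v$, and $\mathrm{an}(u,v)\subseteq\{u,v,u',v'\}$. So the endpoints of each edge of $F$ share a label, and the holders of a label form a clique. Hence $\ell[\mathcal G_F]=\ell(\mathcal G_F)$ is the least size $\theta$ of an edge clique cover.

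Take the disjoint union of $\mathcal G_F$ and $\mathcal A_r$, where $r=f-q+2$. Let $\mathcal D$ realize it with one latent variable for each edge of $F$ and two isolated latent variables, so that $k=f+2$. By (V2), the two parts can share no label. By Lemma 5.1, an arrowhead at $a$ on $(a,c)$ is possible exactly when $\theta+r\le k$, that is, when $\theta\le q$. In that case no selection variable is needed. □

## 6 CONCLUSIONS

The orientation rules of Ali et al. (2005) were designed for an unrestricted number of latent variables. We have shown that they are arrowhead complete under every feasible bound on that number, because every standard graph can be realized with as few latent variables as any member of its class. A bound can force additional tails. If $k$ latent variables suffice to explain the class, this stops at a bound whose worst-case order is $n(\min(k,n)+1)$, and recognizing the forced tails is coNP-complete in general.

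These results concern conditional independence alone. A model with few latent variables may also impose rank or inequality constraints, and those may orient further edges. Example 4.1 shows that an exact bound on the selection variables can yield additional arrowheads. We leave their characterization open.
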